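# Slowly Rising Facility Costs: Streaming k-means With $O(k\sqrt{\log n})$ Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming $k$-means algorithm of Shindler, Wong, and Meyerson keeps $\kappa$ facilities and multiplies its facility cost by $\beta$ whenever it runs out of room. Its analysis takes $\kappa=\Theta(k\log n)$ and a large $\beta$. We ask how many facilities it needs for a constant approximation, as a function of $\beta$. If facilities are re-evaluated heaviest first, the answer for $1+1/\log n\le\beta\le100$ and a wide range of $k$ is
$$k\left((\beta-1)\log n+\frac1{\beta-1}\right),$$
up to powers of $\log\log n$. The best growth factor therefore tends to 1. With it, $O(k\sqrt{\log n})$ facilities suffice on every stream, and no growth factor does substantially better. We also bound the approximation ratio when memory is smaller. For example, if $\beta$ is fixed and $\kappa$ is a large constant times $k$, the ratio is $\exp(\Theta(\sqrt{\log(n/k)}))$.

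## 1 Introduction

In Euclidean $k$-means we choose $k$ centers for $n$ points so as to minimize the total squared distance from the points to their nearest centers. A streaming algorithm sees the points once and stores few of them. One well-known approach runs online facility location [12] at some facility cost $f$. When memory fills, it raises $f$, clusters its own facilities at the new cost, and resumes.

Shindler, Wong, and Meyerson [13] reduced this approach to an algorithm with two parameters: the number of facilities $\kappa$ and the growth factor $\beta$ of the facility cost. Their analysis needs both to be large. Online facility location can open about $\log n$ facilities while closing in on one optimum center, so they take $\kappa=\Theta(k\log n)$. Each re-clustering also adds error, which the next must handle, so they make $f$ grow fast enough to outrun it. Their bound on the number of facilities is vacuous for $\beta\le5$, and their approximation bound $4\beta^2/(\beta-1)$ diverges as $\beta\to1$. Yet in their low-memory experiments, lowering $\beta$ from about 77 to 4 improved accuracy.

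This suggests a question. *Can a slower rise in the facility cost take the place of memory, and how slow is too slow?*

### 1.1 Our Contributions

We prove that the algorithm is a constant approximation with only $O(k\sqrt{\log n})$ facilities, for a suitable $\beta$ close to 1. The same theorem gives a guarantee for every $\beta\in(1,100]$. We make two small choices in the algorithm: we fix the order of re-evaluation, which [13] leaves open, and we report the final facilities at their centers of mass.

The proof has two main ideas. First, moving facilities to their centers of mass, which [13] uses only as a step that cannot hurt, removes the $\log n$ from the *cost* of online facility location. The $\log n$ remains only in the *number* of facilities opened. Second, every re-clustering starts with exactly $\kappa+1$ facilities. We use this to charge the loss of established facilities to the arrival of new ones, so errors do not compound.

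We also prove two lower bounds. If $\beta$ is too large, a stream with a cheap optimum can drive the facility cost far too high. If $\beta$ is too small, new facilities are repeatedly discarded before they gain weight. Together these show that $k\sqrt{\log n}$ is optimal for this algorithm up to a factor $O((\log\log n)^{3/2})$.

### 1.2 Previous Work

Meyerson [12] introduced the randomized rule for opening facilities, and Fotakis [9] showed that the competitive ratio of online facility location is $\Theta(\log n/\log\log n)$. Charikar, O'Callaghan, and Panigrahy [4] used the rule for streaming $k$-median with $O(k\log^2n)$ points. Braverman et al. [3] obtained $O(k\log n)$ for $k$-means, and [13] simplified their algorithm. Later work improved the constant for $k$-median using $O(\varepsilon^{-3}k\log n)$ points [2], reduced the space on partly random streams [11], and studied adaptively chosen streams [5]. We know of no earlier constant-factor analysis of the algorithm of [13] with $o(k\log n)$ facilities or with $\beta$ near 1.

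Other algorithms avoid the $\log n$ by other means. Fotakis obtained constant ratios using purpose-built rules for merging or closing facilities [8, 10]. Sampling and compressed coresets [7, 6] give a $(1+\varepsilon)$-approximation in $\tilde O(dk)$ words for fixed $\varepsilon$ in dimension $d$. Our results concern the memory needed by the algorithm of [13]; we do not claim a new space bound for streaming $k$-means in general.

We borrow the waiting-time identity (1) below, and the idea of counting openings by their progress toward an optimum center, from [12, 9]. Lemma 2 adapts the ball-packing argument familiar from online Steiner trees [1].

## 2 Algorithm and Theory

Each facility stores its position, its weight (the number of its points), and the sum of its points. The distance to an empty set is infinite.

**Algorithm 1** Streaming phase of [13], with heaviest-first re-evaluation

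```
f ← f₀;  K ← ∅
for each point x of the stream do
    while |K| > κ do                                  (one round)
        f ← βf;  K' ← ∅
        move every facility to the center of mass of its points
        for each y ∈ K, in non-increasing order of weight w do
            δ ← d(y, K')²
            with probability min(1, wδ/f), keep y: add it to K'
            otherwise merge y into its nearest facility in K'
        K ← K'
    δ ← d(x, K)²
    with probability min(1, δ/f), open a facility at x
    otherwise assign x to its nearest facility
move every facility to the center of mass of its points
```

The stream is fixed in advance. We scale so that distinct points are at distance at least 1, and we allow any $0<f_0\le1$, including the value used in [13].

The *service cost* is the total squared distance from the points to their own facilities. Let $V$ be its final value and $C^*$ the optimum $k$-means cost. Running an $\alpha$-approximation on the final weighted facilities gives $k$ centers of cost at most $V+2\alpha(V+C^*)$, so we measure the algorithm by $V/C^*$.

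Throughout, $1<\beta\le100$; the upper limit affects only constants. We write
$$L=\frac{\kappa}{k},\qquad \ell=\ln\left(1+\frac nk\right),\qquad H=\frac{\beta}{\beta-1},\qquad h=H\ln(3H).$$
It takes $\Theta(H)$ rounds to double $f$. The letter $A$ denotes a sufficiently large absolute constant, and all hidden constants are absolute. Proofs are in the appendices.

**Theorem 1.** *If $\kappa\ge Ak(h+\ell/h)$, then $E[V]=O(C^*)$. In particular, choosing $\beta$ so that $h=\Theta(\sqrt\ell)$ gives a constant approximation with $\kappa=O(k\sqrt{\log n})$.*

The two terms have a simple meaning. The whole stream can cause about $k\log n$ openings by closing in on the optimum centers. These can force about $k\log n/\kappa$ rounds, which barely change $f$ if $H$ is at least that large. On the other hand, each round can add error about $kf$, so a doubling of $f$ adds about $kHf$. This is affordable if $kH$ is small compared with $\kappa$.

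With less memory, the guarantee degrades as follows.

**Theorem 2.** *Suppose $\kappa\ge Akh$, and let $\xi=\sqrt{k\ell/(\kappa H)}$. With probability at least $0.9$, $V\le e^{O(1+\xi)}C^*$.*

## 3 Lower Bounds

The first bound rules out fast growth. It holds for every order of re-evaluation.

**Theorem 3.** *Let $\kappa>k\ge3$ and $\rho\ge4$. If $\ell\ge ALH\ln(\rho L)\ln(\rho LH)$, then some stream of $n$ points has $V\ge\rho C^*/128$ with probability at least $0.4$.*

In the setting of Theorem 2, with $k\ge3$, suppose $\xi$ exceeds a large constant times $\ln L$. Since $H\le L$, we may take $\rho=e^{\Omega(\xi)}$ in Theorem 3. The worst-case ratio attained with probability $0.9$ is then $e^{\Theta(\xi)}$.

The second bound rules out slow growth.

**Theorem 4.** *Let $A\le R\le H$, $\kappa>k\ge A\ln R$, and $n\ge\kappa+kR$. Then some stream of $n$ points has $V=\Omega\big(\frac{R}{L\ln R}\big)C^*$ with probability at least $0.7$.*

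**Corollary 5.** *Let $(\log\log n)^2\le k\le\sqrt n$ and $k<\kappa\le k\log n$. If $E[V]=O(C^*)$ on all streams of $n$ points, then*
$$\frac\kappa k=\Omega\left(\frac{H}{\log\log n}+\frac{\log n}{H(\log\log n)^2}\right)=\Omega\left(\frac{\sqrt{\log n}}{(\log\log n)^{3/2}}\right).$$

*Proof.* Let $R=\min(H,\log^2n)$. Either $R<A$ or Theorem 4 applies, and in both cases $R=O(L\ln(2L))=o(\log^2n)$. Hence $R=H$, which gives the first term. Theorem 3 with a large constant $\rho$ gives the second. The last bound is their geometric mean. ∎

## 4 Discussion of Results

For $k$ as in Corollary 5, the memory-optimal growth factor is $\beta=1+(\log n)^{-1/2+o(1)}$. Every fixed $\beta$ needs $k(\log n)^{1-o(1)}$ facilities, so the saving depends on letting $\beta$ approach 1.

A gap of $(\log\log n)^{3/2}$ remains in the optimal number of facilities. We also do not know whether another order of re-evaluation could escape Theorem 4. Our results are asymptotic: the constants are not optimized, and we report no experiments.

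## A Proof of Theorem 1

Until the final paragraph of this appendix we assume only $\kappa\ge Akh$.

If there are at most $\kappa$ distinct points, each opens a facility and $V=0$. Otherwise $C^*\ge(\kappa+1-k)/4$, because each center has at most one distinct point at distance less than $1/2$. We may therefore assume $\kappa f_0\le8C^*$.

*Phase $i$* is the time during which the facility cost is $f_i=\beta^if_0$. For $i\ge1$ it consists of round $i$ and the points, possibly none, processed before the next round. Fix an integer $\tau\ge0$ and stop the algorithm at the end of phase $\tau$ if it gets that far. Let $T\le\tau$ be the last phase of this run. All expectations below are then finite, and $\sum_{i\le T}f_i\le Hf_T$.

Each coin of the algorithm has a cost $u$, equal to $\delta$ or $w\delta$, and succeeds with probability $\min(u,f)/f$. Hence, for any multipliers $\theta\ge0$ determined before their coins are tossed,
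$$E\sum_{\text{coins}}\theta\min(u,f)=E\sum_{\text{successes}}\theta f.\tag{1}$$
A coin can fail only if $u<f$.

Fix optimum centers, and let $c(p)$ be the one nearest to $p$. When a stream point $x$ is processed, we write
$$c=c(x),\qquad a=\|x-c\|,\qquad D=d(c,K).$$
Thus $D-a\le\sqrt\delta\le D+a$ and $\sum_xa^2=C^*$.

In phase $i$, a facility is *old* if it was kept in round $i$, and *young* if it was opened afterward. Let $o_i$ be the number of old facilities, with $o_0=0$, and let $b_i=\kappa+1-o_i$. For $i<T$, exactly $b_i$ facilities are opened in phase $i$. Let $V_i$ be the service cost at the end of phase $i$, measured with all facilities at their centers of mass.

Define $Z=Z_1+Z_2+Z_3$, where the following sums run over all phases.

- $Z_1$ is the sum of $\delta$ over stream points assigned to old facilities.
- $Z_2$ is the sum of $\|x-c(y)\|^2$ over stream points $x$ that open or are assigned to a young facility, where $y$ is the position of that facility.
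- $Z_3$ has one term for each young facility that enters a round: $w\delta$ if it is merged, and that round's $f$ if it is kept.

The definition of $Z$ omits merges of old facilities, which are where errors could compound. We first show that these are already nearly paid for.

**Lemma 1.** *For every $i\le T$, $V_i\le Z+f_ib_i$.*

*Proof.* After the move in round $j$, the service cost is $V_{j-1}$. A merged facility stands at its center of mass, so merging it adds exactly $w\delta<f_j$. A point assigned to an old facility adds $\delta$. The points of a young facility $y$ cost no more at their center of mass than at $c(y)$.

Among the facilities of phase $j-1$, suppose round $j$ merges $e_j$ old ones and keeps $m_j$ young ones. Every contribution to $V_i$ is covered by $Z_1$, $Z_2$, or the merged terms of $Z_3$, except for at most $\sum_{j=1}^if_je_j$.

Since $o_j=o_{j-1}-e_j+m_j$, we have $e_j=m_j+b_j-b_{j-1}$. The $f_j$ increase and the $b_j$ are nonnegative, so summation by parts gives
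$$\sum_{j=1}^if_je_j\le\sum_{j=1}^if_jm_j+f_ib_i.$$
The sum on the right is covered by the kept terms of $Z_3$. ∎

The next bound has no dependence on $n$.

**Lemma 2.** $E[Z_1+Z_2]=O(C^*+kH\,E[f_T])$.

*Proof.* A point that opens a facility contributes $a^2$. This covers the first point, so assume $D$ is finite. If $x$ is assigned to $y$, then
$$\|c-c(y)\|\le2\|c-y\|\le4a+2D.$$
Call $x$ *close* if $a<D/8$. An assigned point that is not close has $\delta\le81a^2$ and $\|x-c(y)\|\le21a$. Such points contribute $O(C^*)$ in total.

*Close points in $Z_1$.* Suppose a close point with center $c$ and distance $D$ opens a facility. This facility is within $D/8$ of $c$, and all old facilities are at least $D$ from $c$. Later close points of $c$ in the same phase are within $D/64$ of $c$, so they are not assigned to old facilities. Apply (1) to the close points of each center up to and including its first close opening in each phase. Their expected contribution is at most $kH\,E[f_T]$.

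*Close points in $Z_2$.* Let $r$ be the largest distance from $c$ to an optimum center that is at most $3D$; possibly $r=0$. If $x$ is assigned to $y$, then $\|c-c(y)\|\le r$ and $D^2\le2\delta=2\min(\delta,f)$. Therefore
$$\|x-c(y)\|^2\le2a^2+2r^2\le2a^2+12\,\frac rD\min(\delta,f).$$
By (1), it suffices to prove that in each phase
$$\sum_{\text{close openings}}\frac rD\le192k.\tag{2}$$

Draw a minimum spanning tree of the optimum centers, with straight edges. For an integer $s$, consider the close openings of the phase with $2^s\le D<2^{s+1}$. Each places a facility within $2^s/4$ of its center, and a later one has $D\ge2^s$. Their centers are therefore more than $\frac34 2^s$ apart, and the balls of radius $\frac38 2^s$ around them are disjoint.

For one such opening, follow the tree from $c$ to the center at distance $r$. Every edge on this path has length at most $r<6\cdot2^s$, since the tree is minimum. The part of the path inside the ball has length at least $\min(r,\frac38 2^s)\ge r/16$. These openings thus contribute at most
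$$16\cdot2^{-s}\sum_{e:\,|e|\le6\cdot2^s}|e|$$
to (2). Summed over $s$, each tree edge contributes at most $16\cdot12=192$. ∎

For a facility of weight $w$ at its center of mass $\mu$, put $\phi=w\|\mu-c(\mu)\|^2$. The following lemma is the only place where the order of re-evaluation is used.

**Lemma 3.** *Condition on the history before a round with facility cost $f$, and let $Y$ be any subset of its facilities. Then*
$$E\sum_Y\min(w\delta,f)\le6\sum_Y\phi+kf(7+\log_2L).$$

*Proof.* When a member of $Y$ is examined, let $\psi$ be the least value of $\phi$ among the members already kept that have the same optimum center. Set $\psi=\infty$ if there are none. Those members are at least as heavy, so $w\delta\le2\phi+2\psi$. There are three cases.

- If $\phi\ge\frac12\min(\psi,f)$, then $\min(w\delta,f)\le6\phi$.
- Otherwise, if $\psi\le f/L$, then $w\delta\le3f/L$. These terms total at most $3f(\kappa+1)/L\le6kf$.
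- Otherwise, keeping the facility at least halves $\min(\psi,f)$. This quantity starts at $f$ and is currently at least $f/L$. Hence at most $1+\log_2L$ such facilities are kept per center, and (1) bounds their terms. ∎

For a young facility, $\phi$ is at most its contribution to $Z_2$. By (1), $E[Z_3]$ is at most twice the expected sum of $\min(w\delta,f)$ over young facilities entering rounds. Writing $U=C^*+Z$, Lemmas 2 and 3 give
$$E[U]=O\big(C^*+kH\ln(2L)\,E[f_T]\big).\tag{3}$$

We now count openings. Let $B=\sum_{i<T}f_ib_i$. Let $N_{ij}$ and $N'_{ij}$ be the numbers of points of optimum cluster $j$ processed before phase $i$ and by its end. Set
$$z_i=\sum_j\ln\frac{N'_{ij}+1}{N_{ij}+1}.$$
Telescoping and concavity give $\sum_iz_i\le k\ell$. Thus all phases share a single logarithmic budget.

**Lemma 4.** *For every $\Delta\ge3$,*
$$E[B]=O\left(\Delta C^*+H\,E[U]+kH\ln(2L)\,E[f_T]+\frac{E\sum_if_iz_i}{\ln\Delta}\right).$$

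*Proof.* We divide the stream points into three kinds. By (1), for each kind we may bound either the sum of $\delta$ or the sum of $f$ over its openings. Let $x$ be the $t$-th point of its optimum cluster.

The first kind has $D^2\le\Delta a^2$. Then $\delta\le4\Delta a^2$, for a total of at most $4\Delta C^*$.

The second kind has $\Delta a^2<D^2\le f/(\Delta t)$. Then $\delta\le4D^2\le\frac{8f}\Delta\ln\frac{t+1}t$, for a total of at most $\frac8\Delta\sum_if_iz_i$.

The third kind consists of all other points. An opening of this kind divides $D^2$ by at least $\Delta$. Fix a phase $i$ and a cluster $j$ that has points in it. Let $C_j^*$ be the optimum cost of the cluster, and let $S_j$ be the service cost of its earlier points just after round $i$ (zero if $i=0$).

Once the cluster's first point in this phase has been processed, the triangle inequality for its first $N_{ij}+1$ points gives
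$$(N_{ij}+1)D^2\le2(C_j^*+S_j+f_i).$$
Every opening of the third kind has $D^2>f_i/(\Delta N'_{ij})$. Allowing one for that first point, the number of such openings is therefore at most
$$4+\ln\left(1+\frac{C_j^*+S_j}{f_i}\right)+\frac1{\ln\Delta}\ln\frac{N'_{ij}+1}{N_{ij}+1}.$$

For $i\ge1$, Lemma 1 gives $\sum_jS_j\le V_{i-1}+\kappa f_i\le Z+3\kappa f_i$. By concavity and $\ln(1+u)\le\sqrt u$, the middle terms sum over $j$ to at most
$$k\ln\left(1+3L+\frac U{kf_i}\right)\le k\ln(4L)+k\sqrt{\frac U{\kappa f_i}}.$$
Now multiply by $f_i$ and sum over $i$. Since $\sum_i\sqrt{f_i}\le2H\sqrt{f_T}$, the square roots contribute at most $2kH\sqrt{Uf_T/\kappa}\le HU+kHf_T$. The other terms are as claimed. ∎

Finally, we show that a high facility cost can keep rising only if many facilities are opened.

**Lemma 5.** *For every $\Delta\ge3$,*
$$\kappa E[f_T]=O\left(\Big(1+\frac\Delta H\Big)C^*+\frac{E\sum_if_iz_i}{H\ln\Delta}\right)\tag{4}$$
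*and*
$$E[V_T]=O(C^*+\kappa E[f_T]).\tag{5}$$

*Proof.* Let $\eta=1/(24\cdot10^4)$. Call phase $i$ *calm* if $V_i+C^*\le\eta\kappa f_i$. We bound $\sum_{i\le T-2}\kappa f_i$ in three parts.

- Phases with $\eta\kappa f_i<2U$ contribute at most $2HU/\eta$.
- Any other phase that is not calm has $f_ib_i>\eta\kappa f_i/2$, by Lemma 1. These phases contribute at most $2B/\eta$.
- A calm phase has $\kappa f_i\le f_{i+1}b_{i+1}+f_{i+1}o_{i+1}$. The first terms sum to at most $B$.

To bound the terms $f_{i+1}o_{i+1}$, note that the facilities entering round $i+1$ satisfy $\sum\phi\le2(V_i+C^*)$. The event that phase $i$ is calm and $i<T$ is determined before that round. So Lemma 3 and (1) give
$$E\sum_{\text{calm }i<T}f_{i+1}o_{i+1}\le\big(12\eta\kappa+k(7+\log_2L)\big)H\,E[f_T].$$

On the other hand, $\sum_{i\le T-2}f_i\ge H(f_T-\beta f_0)/\beta^2$, and $12\eta\le1/(2\beta^2)$. Rearranging and using $\kappa f_0\le8C^*\le8U$, we obtain
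$$\kappa E[f_T]=O\big(E[U]+E[B]/H+k\ln(2L)\,E[f_T]\big).$$

Substituting Lemma 4 and (3) gives (4) with an additional term $O(kH\ln(2L)E[f_T])$. Since $L\ge Ah$,
$$\frac{kH\ln(2L)}\kappa\le\frac{2+\ln(2A)}A.$$
For large $A$, the additional term is thus at most half the left side and can be absorbed. Finally, (5) follows from Lemma 1 and (3). ∎

To prove Theorem 1, take $\Delta=3H$. The last term of (4) is at most $(k\ell/h)E[f_T]$, which can be absorbed because $\kappa\ge Ak\ell/h$. Hence $\kappa E[f_T]$ and $E[V_T]$ are both $O(C^*)$, uniformly in $\tau$. The first bound shows that the unstopped algorithm terminates almost surely. Letting $\tau\to\infty$ in the second, by Fatou's lemma, gives $E[V]=O(C^*)$. ∎

## B Proof of Theorem 2

Now let $T$ be the last phase of the unstopped run. Put $\Delta=e^{2+\xi}$ and $F=(1+\Delta/H)C^*/\kappa$. Applying (4) to the run stopped at $\tau$ gives
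$$\Pr[T\ge\tau]=O\left(\frac F{f_\tau}+\frac1{\kappa H\ln\Delta}\,E\sum_{i\le\min(T,\tau)}\frac{f_i}{f_\tau}z_i\right).$$

Sum this over all $\tau$ with $f_\tau\ge F$, using $\sum_{\tau\ge i}f_i/f_\tau=H$ and $\sum_iz_i\le k\ell$. The expected number of phases with facility cost at least $F$ is then
$$O\left(H+\frac{k\ell}{\kappa\ln\Delta}\right)=O(H(1+\xi)).$$

Since $\ln\beta\le100/H$, Markov's inequality gives $f_T\le F'$ with probability at least $0.95$, for some $F'=e^{O(1+\xi)}C^*/\kappa$. On this event the run coincides with the run stopped at the last $\tau$ with $f_\tau\le F'$. By (5) and Markov's inequality, that stopped run costs $O(C^*+\kappa F')$ with probability at least $0.95$. ∎

## C Proof of Theorem 3

Adding points and merging clusters never decreases the cost measured at centers of mass. In both lower bounds we may therefore build a shorter stream and pad it with copies of the origin, which will be a center of the comparison solution. The present argument works for every $f_0$, so the stream can afterward be scaled to have minimum distance 1.

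Put
$$m=\lfloor(k-1)/2\rfloor\ge k/4,\qquad F=\lceil\rho L\rceil,\qquad M=\lceil64LH\ln F\rceil,\qquad q=FM.$$
Take mutually orthogonal unit vectors $u_i$, $v_j$, and $y_j$. The stream has three parts.

1. The points $u_1,\dots,u_{\kappa+1}$.
2. For each $j=1,\dots,m$ and each $t=1,\dots,M$ in turn, a batch of $4Fq^{2t-2}$ copies of $(1-q^{-t})v_j$.
3. The points $\frac12\sqrt F\,y_j$ for $j=1,\dots,m$.

Its length is at most $k(2L+q^{2M})$, which is at most $n$ by hypothesis. Placing centers at the origin, the $v_j$, and the points of part 3 shows that
$$C^*\le\kappa+1+4FmM/q^2\le2\kappa.$$

While $f\le2$, every point of part 1 opens a facility and every such facility is kept. Hence $f>1$ when part 2 is processed. As $\ln\beta\ge1/H$, at most $2H\ln F$ phases have $1<f\le F$. Together they contain at most $4\kappa H\ln F\le mM/4$ openings.

Facilities always lie in the convex hull of the points processed so far. When batch $(j,t)$ starts, they all have $v_j$-coordinate at most $1-q^{1-t}$, so $\delta\ge q^{2-2t}/4$. No facility moves until a new one opens. If $f\le F$, the batch therefore causes an opening with conditional probability at least $1-1/e>1/2$.

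It follows that $f\le F$ at the start of part 3 with probability at most
$$\Pr\big[\mathrm{Bin}(mM,\tfrac12)\le mM/4\big]\le\frac4{mM}\le\frac1{16}.$$

Suppose instead that $f>F$. All points have norm at most $\frac12\sqrt F$, and each point of part 3 is orthogonal to all earlier points. It thus has $\delta\le F/2$ and is assigned to an existing facility with conditional probability at least $1/2$. With probability at least $1/2$, at least $m/2$ of these points are assigned.

Each assigned point shares a cluster with points whose $y_j$-coordinate is zero, so that coordinate contributes at least $F/8$ to $V$. Altogether, with probability at least $15/32$,
$$V\ge mF/16\ge\rho\kappa/64\ge\rho C^*/128.\qquad∎$$

## D Proof of Theorem 4

Put
$$m=k-1,\qquad g=\lceil2\log_2R\rceil,\qquad s=\left\lfloor\frac m{160g}\right\rfloor,\qquad J=\left\lfloor\frac R{10^6g}\right\rfloor.$$
For large $A$ we have $m\ge320g$, $s\ge m/(320g)$, $J\ge2$, and $\ln\beta\le2/H$. Take mutually orthogonal unit vectors $u_i$ and $v_j$. The stream has three parts.

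1. $10mJ$ copies of the origin.
2. The points $5u_1,\dots,5u_{\kappa-s}$ and $7u_1,\dots,7u_s$.
3. The sequence $v_1,\dots,v_m$, repeated $J$ times.

Its length is at most $\kappa+kR$. Centers at the origin and the $v_j$ give $C^*\le49\kappa$.

The first two parts open $\kappa+1$ facilities, all of which are kept while $f\le4$. Hence $f>4$ when part 3 is processed. Call the facility opened at the origin the *sink*. For $i\le s$, call the facilities at $5u_i$ and $7u_i$ a *pair*.

An index $j$ becomes permanently *stuck* if a copy of $v_j$ is processed while a facility stands at $v_j$. The *good period* lasts until $f>16$ or at least $s/2$ indices are stuck. The following facts hold inductively during this period.

- Each direction $u_i$ retains a facility, since everything outside that direction is at squared distance at least 25. The only possible merge there is within a pair. Consequently, each phase $i\ge1$ has at most $s$ openings.
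- The sink is heaviest, so it is always kept first. It stays within $0.1$ of the origin.
- The squared distance from $v_j$ to the sink lies in $[0.81,1.21]$. Apart from a facility at $v_j$ itself, the sink is the nearest facility to $v_j$.
- A copy of $v_j$ that finds no facility at $v_j$ opens one with probability at least $1/20$. A weight-one facility at $v_j$ survives a round with probability at most $1/2$, and otherwise joins the sink.

We show that the good period is unlikely to end in either way.

*Too many stuck indices.* For $j$ to become stuck, a facility opened by one copy of $v_j$ must survive until the next copy. If the good period lasts that long, at least $m/2$ intervening points find no facility at their own location. By a Chernoff bound, the probability that this happens and fewer than $m/80$ of them open facilities is at most $e^{-m/320}\le2^{-g}$.

Any $m/80\ge2gs$ openings force at least $g$ rounds, and the facility survives $g$ rounds with probability at most $2^{-g}$. The expected number of stuck indices at the end of the good period is therefore at most $2mJ2^{-g}$. The probability that this number reaches $s/2$ is at most
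$$4mJ2^{-g}/s\le1280gJ/R^2<0.1.$$

*The facility cost exceeds 16.* For the period to end this way, it must contain at least $H/3-1$ rounds with $8<f\le16$. In each such round, each unmerged pair merges with probability at least $1/2$. The probability that at least $s/4$ pairs survive the first $g$ of these rounds is at most $4\cdot2^{-g}<0.1$.

Suppose fewer survive. At least $H/3-1-g\ge R/4$ rounds remain. Each starts with $\kappa+1$ facilities, of which more than $3s/4$ must stand at points $v_j$. Fewer than $s/2$ indices are stuck, so more than $s/4$ of these facilities have weight one. Thus at least $Rs/16$ coins are tossed for weight-one facilities at the $v_j$.

Each such facility receives at most two of these coins in expectation, so their expected total is at most $2mJ$. This outcome therefore has probability at most
$$\frac{32mJ}{Rs}\le\frac{10240\,gJ}R<0.1.$$

With probability at least $0.7$, then, the good period covers all of part 3. In that case at least $m/2$ indices are never stuck, and for each of them the first $J-1$ copies of $v_j$ end in the sink. Hence
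$$V\ge0.81\cdot\frac m2(J-1)=\Omega\left(\frac{kR}{\ln R}\right)=\Omega\left(\frac R{L\ln R}\right)C^*.\qquad∎$$
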